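# The Smallest Standard Error Compatible with Asymptotic Normality in Single Functional Index Quantile Regression with Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conditional quantile $\vartheta$ is estimated in the single functional index model with a known index, a conditional distribution function of Hölder order $\alpha\le1$, and a small ball probability asymptotic to $c_0h^\tau$. The studentised error $(T-\vartheta)/S$ is required to lie uniformly within Kolmogorov distance $(1+o(1))\eta_n$ of the normal law, where $\eta_n\to0$ no faster than a small power of $n$. The smallest possible standard error $S$ is found, over all procedures and with its exact constant. For independent missingness indicators with response probability $p$ at the target, it has order $(np)^{-\alpha/(2\alpha+\tau)}\eta_n^{-\tau/(2\alpha+\tau)}$. If normality must hold under every mechanism that is missing at random in Rubin's sense, then $np$ is replaced by $np^{2+\tau/\alpha}$, even on data whose indicators are in fact independent. The procedure attaining this bound is randomised. When the response probability stays away from one, non-randomised procedures have the larger optimal order $n^{-\alpha/(2\alpha+\tau)}/\eta_n$.

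**Keywords:** asymptotic normality, Berry–Esseen bound, conditional quantile, functional single index, lower bound, missing at random

## 1. Introduction

Inference from functional data usually rests on an estimator $T$, a standard error $S$, and the statement that $(T-\vartheta)/S$ is nearly standard normal. The value of such a statement depends on three things:

1. Accuracy: the distance to the normal law, uniformly over the model.
2. Precision: the size of $S$, which determines the length of the confidence intervals.
3. Scope: the missing data mechanisms under which the statement holds.

For functional covariates and responses missing at random (MAR), kernel methods were developed for the mean (Ferraty et al., 2013), the regression operator (Ling et al., 2015) and the single index conditional quantile (Kadiri et al., 2023). The starting point here is (Allal et al., 2024), which states a studentised central limit theorem for the last of these, with a known index. The present paper determines how far a theorem of that kind can be improved in the three respects above.

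The question of scope comes from that article itself. Its introduction describes MAR as dependence of missingness on observed data only, as in (Rubin, 1976), while its proofs treat the indicators as independent. These assumptions differ (see Kenward and Molenberghs, 1998; Seaman et al., 2013). An investigator who inspects the responses in hand and then decides whether to pursue the non-respondents satisfies the first but not the second.

Let $a=\alpha/(2\alpha+\tau)$, let $p_0$ be the response probability at the target, and let $\eta$ be the required accuracy. Under assumptions (H1)-(H4) below, the smallest standard error *on data with independent indicators* is as follows.

| Normality is required under | Procedures | Smallest standard error |
|---|---|---|
| independent indicators | all | $\sim C\,(np_0)^{-a}\eta^{2a-1}$ |
| every MAR mechanism | all | $\sim C\,(np_0^{2+\tau/\alpha})^{-a}\eta^{2a-1}$ |
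| every MAR mechanism | non-randomised | $\asymp n^{-a}\eta^{-1}$ |

The constant $C$ is explicit and is the same in the first two rows. The third row assumes a response probability bounded away from one. The lower bounds hold at every interior law of the model. In the Lipschitz case with $\tau=1$, Rubin's definition reduces the effective sample size from $np_0$ to $np_0^3$.

The closest earlier results are of two kinds. With complete data, the coverage error of kernel intervals was studied in (Hall, 1992), and was optimised within families of local polynomial intervals in (Calonico et al., 2022). Bounds over all estimators are known for the trade-off between bias and variance (Low, 1995; Derumigny and Schmidt-Hieber, 2023). They are also known for the length of intervals that may be conservative (Donoho, 1994; Armstrong and Kolesár, 2018; with missing data, Ma et al., 2026). The kernel and the least favourable bump used below come from this theory (see also Sacks and Ylvisaker, 1978), and the constant in the first row is the one that Low's Gaussian trade-off suggests. However, the law of a ratio with an arbitrary random denominator controls neither bias nor variance, so a different proof is needed.

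The second kind concerns adaptively collected data. There normality can be restored by using the order of collection (Deshpande et al., 2018; Hadad et al., 2021), which a data set with missing responses does not record. Tests that remain valid under optional continuation can be built from conditional rejection probabilities (Müller and Schäfer, 2004; Koning and van Meer, 2025), and admissible ones must rest on martingales (Ramdas et al., 2020). The estimator below uses the first idea, and Lemma 4.1 is a quantitative relative of the second. The resulting optimal standard errors appear to be new.

Section 2 gives the model and the estimators. Section 3 proves the upper bound. Section 4 proves the matching lower bound and then treats non-randomised procedures and confidence intervals.

## 2. Model and estimator

### 2.1. The functional framework and the missing data

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, where $X$ takes values in a separable Hilbert space $\mathcal H$ and $Y$ is real. Fix known $\theta,x\in\mathcal H$ and $\gamma\in(0,1)$, and put
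$$U=\langle X-x,\theta\rangle,\qquad \sigma^2=\gamma(1-\gamma).$$
The single index model is $\mathbb P(Y\le y\mid X)=F(y\mid U)$. The target $\vartheta$ is the $\gamma$-quantile of $F(\cdot\mid0)$. Bold letters denote the vectors of all $n$ values.

Fix measurable functions $0<p\le q\le1$ on $\mathbb R$. Given $(\mathbf X,\mathbf Y)$, the units are *reachable* ($r_i=1$) independently with probabilities $q(U_i)$. The response $Y_i$ is observed when $\delta_i=1$. Let $\mathcal M_q$ be the class of mechanisms
$$\pi(d\mid\mathbf X,\mathbf r,\mathbf Y)=\mathbb P(\boldsymbol\delta=d\mid\mathbf X,\mathbf r,\mathbf Y),\qquad d\in\{0,1\}^n,$$
that vanish unless $d\le\mathbf r$ and depend on $\mathbf Y$ only through $(Y_i)_{d_i=1}$. The data are $O=(X_i,\delta_i,\delta_iY_i)_{i\le n}$. The vector $\mathbf r$ is not recorded.

Thus $\mathcal M_1$ consists of all mechanisms that are MAR in Rubin's sense, in the "everywhere" form of (Seaman et al., 2013). A smaller $q$ puts a ceiling on the response rate.

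The *independent mechanism* $\Pi_p\in\mathcal M_q$ keeps each reachable unit independently with probability $p(U_i)/q(U_i)$. It produces independent Bernoulli$(p(U_i))$ indicators, as in (Allal et al., 2024). Under $\Pi_q$ one has $\boldsymbol\delta=\mathbf r$.

A *procedure* is a pair $(T,S)$, with $S>0$, computed from $O$ and an independent random seed. It is *non-randomised* if it does not use the seed. For the model $\mathcal P$ of Section 2.4 and a class $\mathcal M$ of mechanisms, its error of normal approximation is
$$\Delta_n(\mathcal M)=\sup_{P\in\mathcal P}\ \sup_{\pi\in\mathcal M}\ \sup_t\left|\mathbb P_{P,\pi}\left(\frac{T-\vartheta(P)}S\le t\right)-\Phi(t)\right|.$$

### 2.2. The estimators

The constants $\alpha,\beta,B$ and the interval $I$ are those of (H2) below. The numbers $h$ and $N$ are fixed in (3.1). Put $K(t)=(1-|t|^\alpha)_+$, $K_i=K(U_i/h)$, and
$$Q=\sum_i\delta_iK_i,\qquad V_\delta=\sum_i\delta_iK_i^2,\qquad V=\max\Big\{V_\delta,\ \sum_iq(U_i)K_i^2\Big\}.$$
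Define
$$\hat F(y)=\frac1Q\sum_i\delta_iK_i\mathbf 1\{Y_i\le y\},\qquad \hat\vartheta=\inf\{y\in I:\hat F(y)\ge\gamma\},\tag{2.1}$$
with $\hat\vartheta=\max I$ if $Q=0$ or the set is empty. Let $\hat f$ be the point of $[1/B,B]$ nearest to
$$\frac{\hat F(\hat\vartheta+N^{-1/4})-\hat F(\hat\vartheta-N^{-1/4})}{2N^{-1/4}}.$$

With an independent $\xi\sim\mathcal N(0,1)$, the *completed procedure* is
$$T=\hat\vartheta+\frac{\sigma\sqrt{V-V_\delta}}{\hat fQ}\,\xi,\qquad S=\frac{\sigma\sqrt V}{\hat fQ}\tag{2.2}$$
when $Q\ge N^{1-\beta/6}$, and $(T,S)=(n\xi,n)$ otherwise. The noise term imputes the contribution of the reachable non-respondents to the estimating equation.

The *complete-case procedure* uses $V_\delta$ in place of $V$ in (2.2), so that $T=\hat\vartheta$. It returns $(0,1)$ when $Q<N^{1-\beta/6}$, and it is non-randomised.

### 2.3. Assumptions on the functional variable

The law of $X$ is fixed throughout.

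**(H1)** The function $\phi(h)=\mathbb P(|U|\le h)$ is continuous, and $\phi(h)\sim c_0h^\tau$ as $h\to0$ for some $c_0,\tau>0$.

Integration by parts gives $\mathbb EK^j(U/h)\sim M_j\phi(h)$ for $j=1,2$, where
$$M_1=\frac\alpha{\alpha+\tau},\qquad M_2=\frac{2\alpha^2}{(\alpha+\tau)(2\alpha+\tau)}.$$

### 2.4. The nonparametric model

Fix $\alpha,\beta\in(0,1]$, $L>0$, $B>1$ and a compact interval $I$. The model $\mathcal P$ consists of the laws satisfying:

**(H2)**

(i) $|F(y\mid u)-F(y\mid u')|\le L|u-u'|^\alpha$ for all $y,u,u'$.

(ii) Every $F(\cdot\mid u)$ is $B$-Lipschitz on $I$. On $I$, the function $F(\cdot\mid0)$ has a derivative $f\ge1/B$ with $|f(y)-f(y')|\le B|y-y'|^\beta$.

(iii) $[\vartheta-1/B,\vartheta+1/B]\subset I$.

A law is called *interior* if it satisfies (H2) with constants strictly smaller than $L$ and $B$, and the Hellinger distance between $F(\cdot\mid u)$ and $F(\cdot\mid0)$ is $O(|u|^\alpha)$ as $u\to0$. An $\alpha$-Hölder regression on $U$ with normal errors is interior if its quantile lies inside $I$ and $L,B$ are large enough.

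## 3. Asymptotic study

Recall that $a=\alpha/(2\alpha+\tau)$. Two further conditions are used.

**(H3)** $p$ and $q$ are continuous at $0$. Write $p_0=p(0)$, $q_0=q(0)$ and $\omega=p_0/q_0$.

**(H4)** The target accuracy $\eta=\eta_n$ satisfies $\eta_n\to0$ and $\eta_n\ge n^{-a\beta/8}$.

Define $h$ and $N$ by
$$N=nq_0c_0h^\tau,\qquad \frac{Lh^\alpha\sqrt N\,(M_1-M_2)}{\sigma\sqrt{2\pi M_2}}=\eta,\tag{3.1}$$
and put
$$s_n^*=\frac{\sigma\sqrt{M_2}}{\omega f(\vartheta)M_1\sqrt N}.\tag{3.2}$$
Eliminating $h$ gives
$$s_n^*=\frac{\sigma\sqrt{M_2}}{f(\vartheta)M_1}\left(\frac{L(M_1-M_2)}{\sigma\sqrt{2\pi M_2}\;\eta}\right)^{1-2a}(c_0n_{\rm eff})^{-a},\qquad n_{\rm eff}=nq_0\left(\frac{p_0}{q_0}\right)^{2+\tau/\alpha}.\tag{3.3}$$
The choices $q=p$ and $q=1$ give the first two rows of the table.

**Remark 3.1.** (H1) holds with $\tau=1$ when $U$ has a density that is continuous and positive at $0$. By (3.1), $Nh^{2\alpha}\asymp\eta^2$. By (H4), $N\asymp n^{2a}\eta^{2-4a}\ge n^{7a/4}$, and hence
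$$N^{-\beta/12}\log N=o(\eta).\tag{3.4}$$

**Theorem 3.1.** Assume (H1)-(H4).

1. The completed procedure satisfies $\Delta_n(\mathcal M_q)\le(1+o(1))\eta_n$. For every $P\in\mathcal P$, $S/s_n^*\to1$ in probability under $\Pi_p$.
2. If $q=p$, the complete-case procedure has the same properties, with $\{\Pi_p\}$ in place of $\mathcal M_q$.

**Proof.** In this section, constants and $o(\cdot)$ terms are uniform over $\mathcal P$ and $\mathcal M_q$. An event is *typical* if its probability is $1-O(N^{-1/2})$. Put $\ell=\log N$, $V_r=\sum_ir_iK_i^2$, $W=(T-\vartheta)/S$, and
$$G(y)=\sum_i\delta_iK_i\big(\mathbf 1\{Y_i\le y\}-F(y\mid U_i)\big),\qquad W^\circ=\frac{-G(\vartheta)+\sigma\sqrt{V_r-V_\delta}\,\xi}{\sigma\sqrt{V_r}}.$$
By Chebyshev's inequality, typically
$$\#\{i:|U_i|\le h\}\le CN,\quad \sum_ir_iK_i^j=(1+o(1))NM_j\ \ (j=1,2),\quad \Big|V_r-\sum_iq(U_i)K_i^2\Big|\le N^{3/4}.\tag{3.5}$$
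Since $V_\delta\le V_r$, this also gives $|V-V_r|\le N^{3/4}$. The theorem rests on three lemmas. The first is the usual ignorability argument.

**Lemma 3.1.** Under any $\pi\in\mathcal M_q$, given $(\mathbf r,O)$, the unobserved responses are independent with laws $F(\cdot\mid U_i)$. Consequently, let $\zeta_i=\zeta_i(\mathbf X,Y_i)$ be centred given $\mathbf X$, with range of length at most $k_i=k_i(\mathbf X)$. Then, for real $\lambda$,
$$\mathbb E\big[e^{\lambda\sum\delta_i\zeta_i}\mid\mathbf X\big]\le\mathbb E\big[e^{\lambda\sum\zeta_i}\mid\mathbf X\big],\qquad \mathbb E\big[e^{\lambda\sum\delta_i\zeta_i-\lambda^2\sum\delta_ik_i^2/8}\mid\mathbf X\big]\le1.\tag{3.6}$$

**Proof.** Given $(\mathbf X,\mathbf r)$, the law of $(\boldsymbol\delta,\mathbf Y)$ is $\pi(d\mid\mathbf X,\mathbf r,\mathbf y)\prod_iF(dy_i\mid U_i)$. The first factor does not involve the unobserved $y_i$, which proves the first assertion.

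Hence $\sum\delta_i\zeta_i=\mathbb E[\sum\zeta_i\mid\mathbf r,O]$, and Jensen's inequality gives the first bound. Next put $l_i=e^{\lambda\zeta_i}/\mathbb E[e^{\lambda\zeta_i}\mid\mathbf X]$. Then $\prod_{\delta_i=1}l_i=\mathbb E[\prod_il_i\mid\mathbf r,O]$ has mean one given $\mathbf X$. Hoeffding's lemma gives the second bound. ∎

**Lemma 3.2.** Given any $(\mathbf X,\mathbf r)$ satisfying (3.5), the Kolmogorov distance between $W^\circ$ and $\mathcal N(0,1)$ is $O(N^{-1/4})$.

**Proof.** The $L^1$ Berry–Esseen theorem bounds the Wasserstein distance between a sum of independent centred variables $\zeta_i$ and the centred normal law of equal variance by $C\sum\mathbb E|\zeta_i|^3/\sum\mathbb E\zeta_i^2$ (Chen et al., 2011, Chapter 3). This is at most $C$ when $|\zeta_i|\le1$.

Let $Z=\sum_ir_iK_i(F(\vartheta\mid U_i)-\mathbf 1\{Y_i\le\vartheta\})$. By Lemma 3.1, given $(\mathbf r,O)$, the variable $Z+G(\vartheta)$ is such a sum, with standard deviation
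$$\sigma\sqrt{V_r-V_\delta}\,(1+O(h^\alpha))=\sigma\sqrt{V_r-V_\delta}+O(1).$$
So $\sigma\sqrt{V_r}\,W^\circ$ is within Wasserstein distance $O(1)$ of $Z$.

Given $(\mathbf X,\mathbf r)$, the same theorem puts $Z$ within $O(1)$ of $\mathcal N(0,\sigma^2V_r)$. Thus $W^\circ$ is within $O(N^{-1/2})$ of $\mathcal N(0,1)$. The Kolmogorov distance to the standard normal law is at most a constant times the square root of the Wasserstein distance. ∎

**Lemma 3.3.** For the completed procedure, typically $|W-W^\circ|\le(1+o(1))\sqrt{2\pi}\,\eta$.

**Proof.** Typically $|\xi|\le\sqrt\ell$. By the first bound in (3.6), Bernstein's inequality applies to $G$ and to its increments. A union bound over a grid of mesh $1/N$ shows that typically
$$|G(y)|\le C\sqrt{N\ell},\qquad |G(y)-G(y')|\le C\big(\sqrt{N\ell|y-y'|}+\ell\big)\qquad(y,y'\in I).\tag{3.7}$$
The bounds extend from the grid to $I$ because $G$ is a nondecreasing function minus a $CN$-Lipschitz one.

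*Case $Q\ge N^{1-\beta/6}$.* Write
$$Q\big(\hat F(y)-F(y\mid0)\big)=G(y)+b(y),\qquad b(y)=\sum_i\delta_iK_i\big(F(y\mid U_i)-F(y\mid0)\big).\tag{3.8}$$
When $K_i>0$ one has $|U_i|^\alpha=h^\alpha(1-K_i)$. So (3.1) and (3.5) give
$$\sup_y|b(y)|\le Lh^\alpha\sum_ir_iK_i(1-K_i)=(1+o(1))\sqrt{2\pi}\,\eta\,\sigma\sqrt V.\tag{3.9}$$

By (3.7)-(3.9) and (H2), both $\sup_I|\hat F-F(\cdot\mid0)|$ and $|\hat\vartheta-\vartheta|$ are at most
$$C\sqrt{N\ell}/Q\le CN^{\beta/6-1/2}\sqrt\ell=o(N^{-1/4}).$$
It follows that
$$|\hat f-f(\vartheta)|\le C\big(N^{-\beta/4}+N^{\beta/6-1/4}\sqrt\ell\big)\le CN^{-\beta/12}\sqrt\ell.\tag{3.10}$$
Almost surely no two responses coincide in the interior of $I$, so $Q|\hat F(\hat\vartheta)-\gamma|\le1$.

Evaluate (3.8) at $\hat\vartheta$, expand $F(\cdot\mid0)$ about $\vartheta$, and use (3.7) and (3.10). This gives
$$Q\hat f\,(\hat\vartheta-\vartheta)=-G(\vartheta)-b(\hat\vartheta)+O(N^{1/2-\beta/12}\ell).$$
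Now
$$W=\frac{Q\hat f(\hat\vartheta-\vartheta)+\sigma\sqrt{V-V_\delta}\,\xi}{\sigma\sqrt V}.$$
Replacing $V$ by $V_r$ changes this by $O(N^{-1/8}\sqrt\ell)$. The claim follows from (3.9) and (3.4).

*Case $Q<N^{1-\beta/6}$.* Here $W=\xi-\vartheta/n$ and $V_\delta\le Q$. Apply the second bound in (3.6) with $\lambda=\pm(\ell N^{\beta/6-1})^{1/2}$. Outside an event of probability $2/N$,
$$|G(\vartheta)|\le\ell/|\lambda|+|\lambda|V_\delta/8\le2(\ell N^{1-\beta/6})^{1/2}.$$
Hence $W^\circ=\xi+O(N^{-\beta/12}\sqrt\ell)$, and $W-W^\circ=o(\eta)$. ∎

*End of the proof of Theorem 3.1.* The normal density is at most $1/\sqrt{2\pi}$, so Lemmas 3.2 and 3.3 and (3.4) give the bound on $\Delta_n$. Under $\Pi_p$ one has $Q/N\to\omega M_1$, $V/N\to M_2$ and $\hat f\to f(\vartheta)$ in probability. Hence $S/s_n^*\to1$.

In part 2, $\boldsymbol\delta=\mathbf r$. Then $V_\delta=V_r$ and the first case of Lemma 3.3 is typical, so the same proof applies. ∎

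**Remark 3.2.** In part 2,
$$n\phi(h)S^2\to\frac{M_2}{M_1^2}\,\frac{\gamma(1-\gamma)}{p_0f(\vartheta)^2}.$$
Corollary 4.1 of (Allal et al., 2024) has $\gamma(p_0-\gamma)$ in place of $\gamma(1-\gamma)/p_0$. That factor is negative when $\gamma>p_0$, and it needs this correction.

## 4. Lower bounds under asymptotic normality

In this section a procedure may depend on the law of $X$, on $p$ and $q$, and on the law $P_*$ at which it is evaluated.

**Theorem 4.1.** Assume (H1)-(H4). Let $\mathcal M=\mathcal M_q$, or let $q=p$ and $\mathcal M=\{\Pi_p\}$. Consider any sequence of procedures with $\Delta_n(\mathcal M)\le(1+o(1))\eta_n$. Then for every interior law $P_*$ and every $\lambda\in(0,1)$,
$$\limsup_{n\to\infty}\ \mathbb P_{P_*,\Pi_p}(S\le\lambda s_n^*)<1,$$
where $s_n^*$ is evaluated at $P_*$.

**Proof.** Lemma 4.1 shows that a procedure must behave as if it had imputed the missing responses under the law being tested. A perturbation of that law therefore reaches the procedure diluted by the factor $\omega$. Lemma 4.2 constructs the perturbations. Lemma 4.3 limits the response of the procedure to the diluted perturbation.

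Let $O_p$ and $O_q$ be the data produced by $\Pi_p$ and $\Pi_q$ from the same $(\mathbf X,\mathbf r,\mathbf Y)$.

**Lemma 4.1.** Fix $P$. Let $\Psi$ be a $[0,1]$-valued function of the data with $|\mathbb E_{P,\pi}\Psi-c|\le\Delta$ for some constant $c$ and all $\pi\in\mathcal M$. Put $m=\mathbb E_P[\Psi(O_q)\mid\mathbf r,O_p]$. Then
$$\mathbb E_P|\Psi(O_p)-m|\le4\Delta.$$

**Proof.** If $q=p$, the left side is zero. Otherwise put $e=\Psi(O_p)-m$, which is a function of $(\mathbf r,O_p)$. Consider the mechanism that draws a pattern from $\Pi_p$, keeps it if $e>0$, and otherwise observes all reachable units.

The probability of a pattern $d\ne\mathbf r$ depends only on responses observed under $d$. The remaining probability, that of $d=\mathbf r$, depends only on reachable responses. So the mechanism belongs to $\mathcal M_q$. Under it, $\Psi$ has mean
$$\mathbb E\big[\Psi(O_p)\mathbf 1\{e>0\}+\Psi(O_q)\mathbf 1\{e\le0\}\big]=\mathbb E\Psi(O_q)+\mathbb Ee_+.$$
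Comparison with $\Pi_q$ gives $\mathbb Ee_+\le2\Delta$. Keeping the pattern when $e<0$ gives $\mathbb Ee_-\le2\Delta$. ∎

Write $F_*(\cdot\mid u)$ and $\vartheta_*$ for the conditional laws and the quantile of $P_*$, and put $f_*=f(\vartheta_*)$. Fix $\varepsilon>0$. Choose a bounded Lipschitz function $\chi$ with these properties, all integrals being taken against $F_*(\cdot\mid0)$:

- $\chi\le0$ to the left of $\vartheta_*$, with integral $-1$ there;
- $\chi\ge0$ to the right of $\vartheta_*$, with integral $1$ there;
- $\|\chi\|_2\le(1+\varepsilon)/\sigma$.

Such a function is obtained by smoothing, and rescaling on each side, the step function with values $-1/\gamma$ and $1/(1-\gamma)$, whose norm is $1/\sigma$.

For $R\ge1$, let $\mathcal G(h,R)$ be the set of functions $g$ that vanish outside $[-Rh,Rh]$ and satisfy $|g(u)-g(u')|\le L|u-u'|^\alpha$. Write $H(\mu,\nu)=\|\sqrt{d\mu}-\sqrt{d\nu}\|_2$ for the Hellinger distance.

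**Lemma 4.2.** For fixed $R$ and all small $h$, there are laws $P_g\in\mathcal P$, $g\in\mathcal G(h,R)$, such that:

1. $P_g$ has density $1+g(U)\chi(Y)$ with respect to $P_0$. Under $P_0$, $F(\cdot\mid u)=F_*(\cdot\mid0)$ for $|u|\le Rh$.
2. $\vartheta(P_g)=\vartheta_{g(0)}$, where $c\mapsto\vartheta_c$ is a fixed function, increasing near $0$, with $\vartheta_c=\vartheta_*+c/f_*+o(c)$.
3. $H^2(P_g^n,P_*^n)\le C_R\,nh^{2\alpha+\tau}$.

**Proof.** Let $L_0<L$ be a Hölder constant of $P_*$, and fix $L_1\in(L_0,L)$. Choose $R_1>R$, and then $R_2>R_1$, so that
$$(L-L_1)(R_1-R)^\alpha\ge LR^\alpha,\qquad L_0\big(R_2/(R_2-R_1)\big)^\alpha\le L_1.$$
Let $\kappa$ be the odd continuous function that is zero on $[0,R_1h]$, the identity on $[R_2h,\infty)$, and linear in between. Put
$$\Xi(y)=-\int_{-\infty}^y\chi\,dF_*(\cdot\mid0),\qquad F_g(y\mid u)=F_*(y\mid\kappa(u))-g(u)\Xi(y).$$
Then $0\le\Xi\le1=\Xi(\vartheta_*)$. Since $|g|\le L(Rh)^\alpha$ is small, the $F_g$ are distribution functions and satisfy 1.

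For (H2)(i), there are three cases.

- If $|u|,|u'|\le R_1h$, only the second term of $F_g$ varies, with Hölder constant $L$.
- If $|u|,|u'|\ge Rh$, only the first term varies, with Hölder constant $L_1$.
- Otherwise $|u-u'|\ge(R_1-R)h$. The increment is then at most $L_1|u-u'|^\alpha+L(Rh)^\alpha\le L|u-u'|^\alpha$.

The quantile solves $F_*(y\mid0)-g(0)\Xi(y)=\gamma$, so the implicit function theorem gives 2. Conditions (H2)(ii)-(iii) hold for small $h$ because $P_*$ is interior and $\chi$ is bounded and Lipschitz.

Finally, $F_g(\cdot\mid u)=F_*(\cdot\mid u)$ for $|u|\ge R_2h$. For smaller $|u|$, both laws are within Hellinger distance $O(h^\alpha)$ of $F_*(\cdot\mid0)$. Subadditivity of $H^2$ over products and (H1) give 3. ∎

Now take $h$ from (3.1), put $A=Lh^\alpha$, and fix an integer $J\ge1$. Choose $R$ with $(R/2-1)^\alpha\ge J+2$. Let $w$ equal one on $[-Rh/2,Rh/2]$, vanish outside $[-Rh,Rh]$, and be linear in between. Then
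$$cw\in\mathcal G(h,R),\qquad cw\pm AK(\cdot/h)\in\mathcal G(h,R)\qquad(0\le c\le(J+1)A).$$
Indeed, each summand has Hölder constant at most $L$. Both can vary between $u$ and $u'$ only if $|u-u'|\ge(R/2-1)h$, and the total increment never exceeds $(J+2)A$.

By Lemma 4.2 and (3.1), any two of the laws $P_g^n$ and $P_*^n$ are within Hellinger distance $O(\eta)$. The same holds for the induced laws of $(\mathbf r,O)$ under a common mechanism. For $|D|\le1$, Minkowski's inequality gives
$$(\mathbb E_\nu|D|)^{1/2}\le(\mathbb E_\mu|D|)^{1/2}+H(\mu,\nu).$$
So for two such laws and a fixed constant $k$,
$$\mathbb E_\mu|D|\le k\eta+o(\eta)\quad\Longrightarrow\quad\mathbb E_\nu|D|\le k\eta+o(\eta).\tag{4.1}$$

Let $\psi$ be the distribution function of the uniform law on $[-\varepsilon,\varepsilon]$. Averaging over the seed, define
$$\Psi_c(O)=\mathbb E\Big[\psi\Big(\frac{\vartheta_c-T}S\Big)\,\Big|\,O\Big].$$
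This is nondecreasing in $c$. Since $\psi$ is a symmetric mixture of indicators of half-lines,
$$\big|\mathbb E_{P_g,\pi}\Psi_{g(0)}-\tfrac12\big|\le\Delta_n(\mathcal M)\le\eta+o(\eta)\qquad(\pi\in\mathcal M).\tag{4.2}$$
Write $\mathbb E_g^p$ and $\mathbb E_g^q$ for expectations under $P_g$ with $\Pi_p$ and $\Pi_q$ respectively. By (3.1) and (3.2),
$$\Lambda:=\frac{M_1\,\eta}{M_1-M_2}=\frac A{\sqrt{2\pi}\,f_*\,\omega s_n^*}.\tag{4.3}$$

**Lemma 4.3.** With $\bar g=JAw$,
$$\mathbb E^q_{\omega\bar g}\Psi_0\ge\tfrac12-\eta-(1+\varepsilon)(\omega J+2)\Lambda-o(\eta).$$

**Proof.** Let $g$ be any function supported in $[-Rh,Rh]$ with $\sup|g|=O(A)$. Under $\Pi_q$, the perturbation $1+g\chi$ has likelihood ratio
$$\prod_i\big(1+r_ig(U_i)\chi(Y_i)\big)=1+\sum_ir_ig(U_i)\chi(Y_i)+O_{L^2}(\eta^2)\tag{4.4}$$
with respect to $P_0$. To see this, note that the summands are independent and centred, with common variance $v=O(\eta^2/n)$. The remainder therefore has second moment $(1+v)^n-1-nv=O(\eta^4)$.

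Take $g^\pm=cw\pm AK(\cdot/h)$. By (4.4), the total variation distance between the corresponding laws of $O_q$ is
$$A\,\mathbb E_0\Big|\sum_ir_iK_i\chi(Y_i)\Big|+O(\eta^2).$$
The central limit theorem and uniform integrability show that this equals
$$(1+o(1))A\sqrt{2NM_2/\pi}\,\|\chi\|_2\le2(1+\varepsilon)(\Lambda-\eta)+o(\eta).$$
Apply (4.2) at $g^+$ and at $g^-$ to obtain
$$\mathbb E^q_{g^-}[\Psi_{c+A}-\Psi_{c-A}]\le2(1+\varepsilon)\Lambda+o(\eta).$$

The integrand is nonnegative, so by (4.1) the same bound holds under $\mathbb E^q_{\omega\bar g}$. Sum it over $c=A,3A,\dots,(2\lceil\omega J/2\rceil-1)A$. The sum telescopes, and monotonicity in $c$ gives
$$\mathbb E^q_{\omega\bar g}[\Psi_{\omega JA}-\Psi_0]\le(1+\varepsilon)(\omega J+2)\Lambda+o(\eta).$$
An application of (4.2) at $\omega\bar g$ finishes the proof. ∎

*End of the proof of Theorem 4.1.* Apply Lemma 4.1 to $P_0$ and $\Psi_0$. The resulting $m(\mathbf r,O_p)$ is the mean of $\Psi_0$ after the missing reachable responses have been drawn from $P_0$. By (4.1),
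$$\mathbb E^p_{\bar g}|\Psi_0-m|\le4\eta+o(\eta).$$

In $\mathbb E^p_{\bar g}m$, each reachable response is drawn independently: from $P_{\bar g}$ with probability $p(U_i)/q(U_i)$, and from $P_0$ otherwise. This is sampling under $\Pi_q$ with the perturbation $(p/q)\bar g$. By (H3), $\sup|(p/q)\bar g-\omega\bar g|=o(A)$. So (4.4) gives
$$\mathbb E^p_{\bar g}m=\mathbb E^q_{\omega\bar g}\Psi_0+o(\eta).$$
Combine these two displays with Lemma 4.3, with (4.2) at $\bar g$, and with $\eta\le\Lambda$. The result is
$$\mathbb E^p_{\bar g}[\Psi_{JA}-\Psi_0]\le(1+\varepsilon)(\omega J+8)\Lambda+o(\eta).\tag{4.5}$$

Suppose that $\mathbb P_{P_*,\Pi_p}(S\le\lambda s_n^*)\to1$ along a subsequence. By Lemma 4.2, the same holds under $P_{\bar g}$. By (4.3),
$$d:=\frac{\vartheta_{JA}-\vartheta_0}{\lambda s_n^*}\sim\frac{\sqrt{2\pi}\,\omega J\Lambda}\lambda\to0.$$
Put $W'=(\vartheta_{JA}-T)/S$, which is asymptotically standard normal under $(P_{\bar g},\Pi_p)$. On the event $\{-\varepsilon+d\le W'\le\varepsilon,\ S\le\lambda s_n^*\}$,
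$$\psi(W')-\psi\Big(\frac{\vartheta_0-T}S\Big)\ge\psi(W')-\psi(W'-d)=\frac d{2\varepsilon}.$$
The probability of this event tends to $2\Phi(\varepsilon)-1\ge2\varepsilon e^{-\varepsilon^2/2}/\sqrt{2\pi}$. Dividing (4.5) by $\Lambda$ and passing to the limit gives
$$e^{-\varepsilon^2/2}\,\omega J/\lambda\le(1+\varepsilon)(\omega J+8).$$
Letting $J\to\infty$ and then $\varepsilon\to0$ yields $\lambda\ge1$, a contradiction. ∎

**Remark 4.1.** Every mechanism used in this proof observes at least the responses that $\Pi_p$ observes. Moreover, $\mathbb P(\delta_i=0\mid\mathbf X,\mathbf Y)$ does not involve $Y_i$. So each unit satisfies $\mathbb P(\delta_i=1\mid U_i,Y_i)=\mathbb P(\delta_i=1\mid U_i)$, the form of MAR displayed in (Allal et al., 2024). The loss comes from one unrecorded decision on whether to follow up.

### 4.1. Application: non-randomised procedures

The completed procedure uses one random draw. Without a seed, even the order of the standard error is worse.

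**Theorem 4.2.** Assume (H1)-(H3) and $\bar\omega:=\sup_up(u)/q(u)<1$. Let $\eta_n\to0$ with $\eta_n\ge1/n$.

1. For every interior $P_*$ there is $c>0$ such that, for all large $n$, every non-randomised procedure with $\Delta_n(\mathcal M_q)\le\eta_n$ satisfies
$$\mathbb P_{P_*,\Pi_p}(S\ge cn^{-a}/\eta_n)\ge1/2.$$
2. Some non-randomised procedure has $\Delta_n(\mathcal M_q)\le\eta_n$ for all large $n$, and $\mathbb P_{P,\Pi_p}(S\le Cn^{-a}/\eta_n)\to1$ for every $P\in\mathcal P$.

**Proof.** Part 1 follows from the next lemma. It says that the studentised statistic must be almost a function of $(\mathbf X,\mathbf r)$ alone.

**Lemma 4.4.** For a non-randomised procedure, $P\in\mathcal P$ and $t\in\mathbb R$, put $\Psi=\mathbf 1\{T-tS\le\vartheta(P)\}$. There is a $\{0,1\}$-valued $Z=Z(\mathbf X,\mathbf r)$ with
$$\mathbb P_{P,\Pi_p}(\Psi\ne Z)\le\frac{12\,\Delta_n(\mathcal M_q)}{1-\bar\omega}.$$

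**Proof.** Write $\Delta=\Delta_n(\mathcal M_q)$ and take $m$ from Lemma 4.1. Since $\Psi$ is binary, $m(1-m)\le|\Psi(O_p)-m|$. Hence
$$\mathbb E\operatorname{Var}(\Psi(O_q)\mid\mathbf r,O_p)\le4\Delta.$$

Given $(\mathbf X,\mathbf r)$, take the Hoeffding decomposition of $\Psi(O_q)$ in the independent reachable responses. Conditioning on $O_p$ retains a term only if all of its responses are observed. For a nonconstant term, this has probability at most $\bar\omega$. By orthogonality,
$$(1-\bar\omega)\,\mathbb E\operatorname{Var}(\Psi(O_q)\mid\mathbf X,\mathbf r)\le4\Delta.$$

Let $Z$ be the more likely value of $\Psi(O_q)$ given $(\mathbf X,\mathbf r)$. Since $\min(z,1-z)\le2z(1-z)$ on $[0,1]$,
$$\mathbb E|m-Z|\le\mathbb E|\Psi(O_q)-Z|\le8\Delta/(1-\bar\omega).$$
Adding the bound of Lemma 4.1 proves the claim. ∎

*Proof of part 1.* Use Lemma 4.2 with $R=1$, $h=\varepsilon_0n^{-1/(2\alpha+\tau)}$, and the two functions $0$ and $Lh^\alpha K(\cdot/h)$. The corresponding quantiles satisfy $\vartheta^{(1)}-\vartheta^{(0)}\asymp n^{-a}$. Let $\mu_0,\mu_1$ be the corresponding laws of $(\mathbf r,O_p)$, and let $\mu_*$ be the law under $P_*$.

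Let $E$ be the event that at most $2n\phi(h)$ of the $U_i$ lie in $[-h,h]$. By Chernoff's bound, $\mathbb P(E^c)=o(\eta)$. On $E$, the squared Hellinger distance between $\mu_0$ and $\mu_1$ given $(\mathbf X,\mathbf r)$ is $O(nh^{2\alpha+\tau})$. So $\varepsilon_0$ can be fixed small enough that, in total variation:

- $\mu_0$ is within $1/20$ of both $\mu_*$ and $\mu_1$;
- on $E$, the conditional laws of $\mu_0$ and $\mu_1$ given $(\mathbf X,\mathbf r)$ are within $1/2$.

Let $\nu=\mu_0\wedge\mu_1$. The law of $(\mathbf X,\mathbf r)$ is the same under $\mu_0$ and $\mu_1$. On $E$, the marginal of $\nu$ is at least half of that law.

Fix $t$, and let $\Psi^{(j)},Z_j$ be given by Lemma 4.4 for $j=0,1$. Then $\nu(\Psi^{(j)}\ne Z_j)\le C\eta$. Since $\Psi^{(0)}\le\Psi^{(1)}$, this gives $\nu(Z_0>Z_1)\le C\eta$, and so $\mathbb P(Z_0>Z_1)\le C\eta$.

Both $\mathbb EZ_0$ and $\mathbb EZ_1$ equal $\Phi(t)+O(\eta)$. Therefore $\mathbb P(Z_0\ne Z_1)\le C\eta$ as well. With $W_j=(T-\vartheta^{(j)})/S$, it follows that
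$$\nu(W_1\le t<W_0)=\nu(\Psi^{(0)}\ne\Psi^{(1)})\le C\eta,$$
with $C$ independent of $t$. Integration over $t\in[-2,1]$ gives, for every $s>0$,
$$\min\Big\{1,\frac{\vartheta^{(1)}-\vartheta^{(0)}}s\Big\}\ \nu(|W_0|\le1,\ S<s)\le C\eta.$$
If $\mu_*(S<s)>1/2$, the second factor is at least $0.68-2\eta-0.5-0.1$. This exceeds $0.05$ for large $n$, so $s\ge c'n^{-a}/\eta$ for a constant $c'>0$. Any $c<c'$ proves part 1.

*Proof of part 2.* Take $h=n^{-1/(2\alpha+\tau)}$, so that $h^\alpha=n^{-a}$. Define $Q$, $\hat\vartheta$ and $G$ as before, but with $K_i=\mathbf 1\{|U_i|\le h\}$. Put $Q_0=p_0n\phi(h)/2$, so that $Q_0h^{2\alpha}\asymp1$. Let $\rho=h^\alpha$ if $Q\ge Q_0$, and $\rho=1$ otherwise.

Suppose that $z>0$, $y=\vartheta+zh^\alpha\in I$, $Q\ge Q_0$ and $\hat\vartheta>y$. Then $\hat F(y)<\gamma$, and (H2) gives
$$-h^\alpha G(y)-h^{2\alpha}Q/8\ge Qh^{2\alpha}(z/B-L-1/8).$$
Apply the second bound in (3.6), argue symmetrically for the lower tail, and use $|\hat\vartheta-\vartheta|\le|I|$ when $Q<Q_0$. Uniformly over $\mathcal P$ and $\mathcal M_q$, this yields
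$$\mathbb P(|\hat\vartheta-\vartheta|\ge z\rho\mid\mathbf X)\le Ce^{-cz}\qquad(z\ge0).\tag{4.6}$$

By (H1), $\xi_0=\Phi^{-1}(\phi(|U_1|))$ is standard normal, and it is a function of $\mathbf X$. Set $S=C_1\rho/\eta$ and $T=\hat\vartheta+S\xi_0$. The error of normal approximation at $t$ is at most
$$\mathbb P\big(|\hat\vartheta-\vartheta|\ge S|\xi_0-t|\big)\le C\,\mathbb Ee^{-cC_1|\xi_0-t|/\eta}\le C'\eta/C_1.$$
Take $C_1=C'$. Finally, $Q\ge Q_0$ with probability tending to one under $\Pi_p$. ∎

**Remark 4.2.** Suppose that $\sup p<1$ and that a non-randomised procedure satisfies $\mathbb P(T\le\vartheta\mid\mathbf X)\to1/2$ in probability under $\Pi_p$, for some $P\in\mathcal P$. Lemma 4.4 with $q=1$ and $t=0$ gives
$$\liminf_n\Delta_n(\mathcal M_1)\ge(1-\sup p)/24.$$
By the proof of Theorem 3.1, this applies to the complete-case estimator. No choice of standard error makes it asymptotically normal uniformly over all MAR mechanisms.

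### 4.2. Confidence intervals

The quantity $\Delta_n(\mathcal M)$ is the largest coverage error of the one-sided bounds $T-zS$, over all levels $\Phi(z)$. The two-sided interval $T\pm zS$ has length $2zS$.

**Corollary 4.1.** Assume (H1)-(H4), and require one-sided coverage errors of at most $(1+o(1))\eta_n$ at all levels, uniformly over $\mathcal P$. Evaluate lengths at an interior law under $\Pi_p$. Extending the requirement from $\Pi_p$ to all MAR mechanisms multiplies the smallest asymptotic length of $T\pm zS$, in the sense of Theorems 3.1 and 4.1, by
$$p_0^{-(\alpha+\tau)/(2\alpha+\tau)}.$$

**Proof.** Apply Theorems 3.1 and 4.1 with $q=p$ and with $q=1$. By (3.3), the ratio of the two values of $s_n^*$ is $p_0^{a-1}$. ∎

**Remark 4.3.** For $\alpha=\tau=1$ and $p_0=1/2$, the factor is about $1.59$, which is equivalent to dividing the sample size by four. This is a cost of accurate normal approximation. If conservative coverage is enough, (4.6) gives intervals $\hat\vartheta\pm C\rho$ that are valid under every MAR mechanism and have length $O_{\mathbb P}(n^{-a})$ under $\Pi_p$.

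## 5. Conclusions

Under (H1)-(H4), formula (3.3) is the exact limit of precision for an asymptotically normal estimator of the conditional quantile. With independent indicators, the complete-case kernel estimator attains it once the kernel, bandwidth and variance are chosen as above.

Normality can be extended to every MAR mechanism, but the effective sample size then falls from $np_0$ to $np_0^{2+\tau/\alpha}$. A ceiling $q$ on the response rate gives the intermediate values. When $\sup p/q<1$, giving up randomisation costs a further factor of order $\eta^{-2a}$.

These results concern a known index, known Hölder constants with $\alpha\le1$, and response probabilities that do not change with $n$. The extra cost of the MAR class is proved for data that record which responses were observed, but not when they were obtained.
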